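# Fixed versus Random Boundary Conditions in Local Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local approximation spaces for multiscale and domain decomposition methods can be generated by solving the partial differential equation (PDE) on an oversampling domain with random boundary conditions [A. Buhr and K. Smetana 2018]. We ask whether one list of boundary conditions, fixed before the coefficient is known, would serve as well. For scalar diffusion equations with measurable coefficients of bounded contrast and interior subdomains, the answer depends on the dimension. On bi-Lipschitz images of a disc, the solutions for the first $n$ Fourier modes, or for $n$ consecutive hat functions of any boundary mesh, approximate all local solutions with error $Ce^{-cn}$, uniformly in the coefficient. On smooth domains in dimension $d\ge3$, for any $n$ boundary conditions and any contrast $\Lambda>1$, there is a two-phase coefficient for which the error is at least $cn^{-s}$, where $s=s(d,\Lambda)$. On such domains the number of fixed boundary conditions needed for accuracy $\mathtt{tol}$ therefore lies between two powers of $1/\mathtt{tol}$, whereas $O(|\log\mathtt{tol}|^{d-1})$ random ones suffice in expectation.

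## 1. Introduction

Localized model order reduction replaces the fine discretization of a PDE on a subdomain $\Omega_{in}$ by a small space adapted to the coefficient. This space has to approximate the restrictions to $\Omega_{in}$ of all solutions on a larger domain $\Omega$. The best choice is spanned by singular vectors of the transfer operator, which maps boundary data on $\partial\Omega$ to the solution on $\Omega_{in}$ [6, 21]. For measurable coefficients, its error is now known to be at most $C\exp(-cn^{1/(d-1)})$, where $n$ is its dimension [13, 14], improving on [6, 17].

Buhr and Smetana [8] avoid the eigenvalue problem. They take the span of $n$ solutions with Gaussian boundary data and deduce from randomized linear algebra [12] that it is nearly optimal. Their data are drawn without reference to the coefficient, so it is natural to ask whether they could be chosen once and for all. This is impossible for general matrices, since a matrix may annihilate any given test vectors. Transfer operators, however, are very special, and fixed data of low frequency do well in planar experiments [7].

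In this paper we decide the question for the equation $\operatorname{div}(a\nabla u)=0$ with $I\le a\le\Lambda I$.

- On bi-Lipschitz images of a disc, Fourier modes and hat functions give exponential convergence for every such $a$ (Theorem 3.1). The constants depend only on $\Lambda$ and the geometry. No eigenvalue problem, adjoint solve, or random number is needed.
- On smooth domains in dimension $d\ge3$, every choice of $n$ data leaves an error of at least $cn^{-s}$ for some scalar coefficient with values in $\{1,\Lambda\}$, however close $\Lambda$ is to one (Theorem 4.1). Moreover, for every sequence of data spaces, a single matrix-valued coefficient rules out superalgebraic convergence. This second statement also covers cubes.

Thus randomization gives an exponential gain in three dimensions, but cannot improve the type of the worst-case rate in two. The lower bounds concern data chosen independently of $a$. They do not apply to algorithms that adapt the data to earlier solutions.

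Random boundary conditions are also studied in [9, 10]. For fixed data and rough coefficients, the error bounds known to us are algebraic; see for instance [11]. The closest work is that of Babuška, Lipton, Sinz, and Stuebner [7], who observe nearly exponential convergence for coarse boundary hat functions in the plane and announce an explanation in terms of Chebyshev approximation; see also [16]. We are not aware of a published proof of this rate. Theorem 3.1 provides one, and Theorem 4.1 shows that it does not extend to three dimensions.

A related contrast between dimensions is known for critical points of solutions. Fixed data exclude critical points in the plane [3] but not in space [2], where random data help [1]. Those results do not concern approximation rates. Our planar proof shares the use of stream functions and quasiregular maps with [3].

The lower bound rests on a new construction (Proposition 4.3): a mean-zero combination of boundary bumps of polynomially small height can be prescribed as the flux of a solution with zero Dirichlet data, a bounded source in $\Omega_{in}$, and a coefficient close to the identity. The underlying mechanism, in which a solution raises its frequency by changing its direction of oscillation, goes back to the counterexamples to unique continuation of Pliś [20] and Miller [18]; see also [15]. We combine it with localized waves in the manner of Nash [19], moment matching in the manner of Vitushkin [22], and homogenization [4].

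Section 2 fixes the setting and records the rates for random and low-frequency data. Section 3 treats the plane and Section 4 higher dimensions. Section 5 lists what remains open.

## 2. Local approximation spaces generated by boundary data

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\Omega_{in}$ be a nonempty open set whose closure lies in $\Omega$. For $\Lambda>1$, let $\mathcal M(\Lambda)$ be the set of measurable symmetric matrix fields with $I\le a\le\Lambda I$. An $H^1$ function is *$a$-harmonic* if $\operatorname{div}(a\nabla u)=0$. We use the spaces
$$\mathcal S=H^{1/2}(\partial\Omega)/\mathbb R,\qquad \|g\|_{\mathcal S}=\min_{\tilde g|_{\partial\Omega}=g}\|\nabla\tilde g\|_{L^2(\Omega)},\qquad \mathcal R=L^2(\Omega_{in})^d .$$
The transfer operator $T_a:\mathcal S\to\mathcal R$ is $T_ag=\nabla u_g|_{\Omega_{in}}$, where $u_g$ is the $a$-harmonic extension of $g$. Using energy norms instead would change all errors by at most a factor $\sqrt\Lambda$. Unless stated otherwise, constants depend only on $\Omega$, $\Omega_{in}$, and $\Lambda$.

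**Definition 2.1 (Error of a space of boundary data).** For a finite-dimensional space $V\subset\mathcal S$, let $P_{T_aV}$ be the orthogonal projection onto $T_aV$ and set
$$e(a,V)=\|T_a-P_{T_aV}T_a\|=\sup_{\|g\|_{\mathcal S}\le1}\ \inf_{g'\in V}\|T_ag-T_ag'\|_{\mathcal R}.$$

This is the projection error studied in [8]. It does not increase when $V$ is enlarged. If $\dim V=n$, it is at least the singular value $\sigma_{n+1}(T_a)$. Since $g'$ need not be close to $g$, it can be far smaller than any error obtained by approximating the boundary data.

**Theorem 2.2 (Optimal rate [13, 14]).** *For $a\in\mathcal M(\Lambda)$ and $n\ge1$ we have $\sigma_n(T_a)\le C\exp(-cn^{1/(d-1)})$.*

This is stated for concentric cubes in [13, Theorem 1], and the general case follows by covering. We use it only for the random upper bound. Our other estimates start from duality.

**Lemma 2.3 (Dual form of the error).** *We have*
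$$e(a,V)=\sup\{(F,T_ag):\ \|F\|_{\mathcal R}\le1,\ F\perp T_aV,\ \|g\|_{\mathcal S}\le1\}.\tag{2.1}$$
*Extend $F\in\mathcal R$ by zero, let $w\in H^1_0(\Omega)$ solve $\operatorname{div}(a\nabla w)=\operatorname{div}F$, and put $J=F-a\nabla w$. Then $\|\nabla w\|_{L^2}\le\|F\|_{\mathcal R}$, and every extension $\tilde g\in H^1(\Omega)$ of $g$ satisfies*
$$(F,T_ag)=\int_\Omega J\cdot\nabla\tilde g.\tag{2.2}$$

*Proof.* Formula (2.1) is Hilbert space duality, and the bound on $w$ is the energy estimate. Since $\int a\nabla w\cdot\nabla u_g=0$, (2.2) holds for $\tilde g=u_g$. Since $\operatorname{div}J=0$, its right-hand side does not depend on the extension. ∎

### 2.1. Low-frequency data and random data

Let $\partial\Omega$ be smooth, which always means $C^\infty$. Let $W_n\subset\mathcal S$ be spanned by the first $n$ nonconstant Steklov eigenfunctions of the Laplacian. On a ball these are spherical harmonics. Part (ii) below is essentially the a priori bound of [8] in our setting, with $n_*$ in the role of the number of boundary degrees of freedom.

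**Proposition 2.4.** *Let $\partial\Omega$ be smooth. There is $\alpha>0$ such that the following hold for all $a\in\mathcal M(\Lambda)$.*

*(i) $e(a,W_n)\le Cn^{-\alpha}$.*

*(ii) If $4\le n\le n_*$ and $V$ is spanned by $n$ independent standard Gaussian vectors in $(W_{n_*},\|\cdot\|_{\mathcal S})$, then*
$$\mathbb E\,e(a,V)\le C\exp(-cn^{1/(d-1)})+Cn_*^{-\alpha}.$$

*Proof.* Let $\|F\|_{\mathcal R}\le1$ and take $w$ from Lemma 2.3. Put $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<t\}$ and $\mathcal E(t)=\int_{\Omega_t}|\nabla w|^2$. For small $t$, test the equation with $w$ times a cutoff that equals one on $\Omega_t$ and vanishes outside $\Omega_{2t}$. Poincaré's inequality in the normal direction gives
$$\mathcal E(t)\le C\big(\mathcal E(2t)-\mathcal E(t)\big)^{1/2}\mathcal E(2t)^{1/2}.$$
Hence $\mathcal E(t)\le q\,\mathcal E(2t)$ with $q<1$, and $\mathcal E(t)\le Ct^{2\alpha(d-1)}$ for some $\alpha>0$.

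Let $g\perp W_n$ have boundary mean zero, and let $t=t_0n^{-1/(d-1)}$ with $t_0$ small. Weyl's law for the Steklov eigenvalues gives $\|g\|^2_{L^2(\partial\Omega)}\le Ct\|g\|_{\mathcal S}^2$. The harmonic extension of $g$ therefore has $L^2(\Omega_t)$ norm at most $Ct\|g\|_{\mathcal S}$. Cutting it off yields an extension $\tilde g$ that vanishes outside $\Omega_t$ and has $\|\nabla\tilde g\|_{L^2}\le C\|g\|_{\mathcal S}$. By (2.2), the norm of $T_a$ on $W_n^\perp$ is at most $Cn^{-\alpha}$. This proves (i).

For (ii), split $\mathcal S=W_{n_*}\oplus W_{n_*}^\perp$. The second summand contributes at most $Cn_*^{-\alpha}$. By [12, Theorem 10.5], the expected error on the first is at most
$$\Big(1+\frac{k}{p-1}\Big)^{1/2}\Big(\sum_{j>k}\sigma_j(T_a)^2\Big)^{1/2}\qquad\text{for }k+p=n,\quad k,p\ge2.$$
Take $k=\lfloor n/2\rfloor$ and apply Theorem 2.2. ∎

## 3. Exponential convergence with fixed boundary data in two dimensions

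In this section $\overline\Omega\subset\mathbb R^2$ is a bi-Lipschitz image of the closed unit disc, for instance a rectangle. We parametrize $\partial\Omega$ over $\mathbb R/2\pi\mathbb Z$ proportionally to arc length.

**Theorem 3.1 (Fixed data suffice in the plane).** *Let $V$ be either*

*(a) the space of trigonometric polynomials of degree at most $k$, with $n=2k$, or*

*(b) the span of the hat functions at $t_1,\dots,t_n$, for arbitrary nodes $t_0<t_1<\dots<t_{n+1}\le t_0+2\pi$.*

*Then, with constants independent of the nodes,*
$$\sup_{a\in\mathcal M(\Lambda)}e(a,V)\le Ce^{-cn}.\tag{3.1}$$
*Suppose in addition that $\Omega$ is the unit disc, that $\Omega_{in}\subset\{|x|<e^{-\delta}\}$ with $0<\delta\le1$, and that $V$ consists of all continuous piecewise linear functions on a periodic mesh of width at most $H\le\delta/2$. Then*
$$\sup_{a\in\mathcal M(\Lambda)}e(a,V)\le Ce^{-c\delta/H},\tag{3.2}$$
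*with constants depending only on $\Lambda$.*

Up to the value of $c$, (3.1) cannot be improved by any method. For $a=I$ and concentric discs with radius ratio $r$, one has $\sigma_{2k-1}=\sigma_{2k}=r^k$. Note also that the hat functions in (b) need not cover the boundary.

The proof turns the condition $F\perp T_aV$ into zeros of a quasiregular map. A map $f\in H^1_{loc}(U;\mathbb C)$ is *$K$-quasiregular* if $|Df|^2\le(K+K^{-1})\det Df$ almost everywhere, where $|\cdot|$ is the Frobenius norm. We use three classical facts [5].

- *Stoilow factorization.* On a bounded simply connected domain $U$, we can write $f=\varphi\circ\chi$, where $\chi$ is a $K$-quasiconformal map onto the unit disc $\mathbb D$ and $\varphi$ is holomorphic. The point $\chi^{-1}(0)$ can be prescribed.
- *Mori's theorem.* A $K$-quasiconformal map of $\mathbb D$ onto itself that fixes $0$ is Hölder continuous with exponent $1/K$ and constant $16$.
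- *Caccioppoli's inequality.* For $\zeta\in C_c^\infty(U)$ we have $\|\zeta Df\|_{L^2}\le C(K)\|f\nabla\zeta\|_{L^2}$.

**Lemma 3.2 (Many zeros force smallness).** *Let $U'\Subset U$ be concentric open rectangles. There are $C$ and $q<1$, depending only on $U$, $U'$, and $K$, such that every $K$-quasiregular $f\in H^1(U)$ with at least $n\ge1$ distinct zeros in $U'$ satisfies*
$$\|f\|_{H^1(U')}\le Cq^n\|Df\|_{L^2(U)}.$$

*Proof.* Choose $U'\Subset U''\Subset U$. Factor $f=\varphi\circ\chi$ and take a Riemann map $\chi_0:U\to\mathbb D$, with both $\chi$ and $\chi_0$ sending the centre to $0$. Mori's theorem for $\chi_0\circ\chi^{-1}$ gives $1-|\chi_0|\le16(1-|\chi|)^{1/K}$. Hence $|\chi|\le t$ on $U''$, for some $t<1$ independent of $f$.

Let $t'=(1+t)/2$ and $r=t/t'$. We have $\int_{\mathbb D}|\varphi'|^2=\int_U\det Df$, and $\varphi$ has a zero in $\{|z|\le t\}$. Therefore $|\varphi|\le C\|Df\|_{L^2(U)}$ on $t'\mathbb D$. Dividing by the Blaschke product of $n$ zeros in that disc gives
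$$|\varphi(z)|\le C\Big(\frac{2r}{1+r^2}\Big)^n\|Df\|_{L^2(U)}\qquad\text{for }|z|\le t.$$
This bounds $|f|$ on $U''$, and Caccioppoli's inequality completes the proof. ∎

*Proof of Theorem 3.1.* Let $\|F\|_{\mathcal R}\le1$ and $F\perp T_aV$, and take $w$ and $J$ from Lemma 2.3. As $\Omega$ is simply connected, $J=(-\partial_2h,\partial_1h)$ for some $h\in H^1(\Omega)$ with $\|\nabla h\|_{L^2}\le1+\Lambda$. The integral in (2.2) is $\int_\Omega dh\wedge d\tilde g$, which depends only on the traces of $h$ and $\tilde g$. Hence
$$|(F,T_ag)|\le\|h\|_{\mathcal S}\|g\|_{\mathcal S},\qquad\text{and}\qquad (F,T_ag)=\int_{\partial\Omega}h\,dg\quad\text{for Lipschitz }g.\tag{3.3}$$
By (2.1), it suffices to bound $\|h\|_{\mathcal S}$.

Outside $\overline{\Omega_{in}}$, the map $w+ih$ has Jacobian $a\nabla w\cdot\nabla w$, and
$$|\nabla w|^2+|\nabla h|^2=|\nabla w|^2+|a\nabla w|^2\le(\Lambda+\Lambda^{-1})\,a\nabla w\cdot\nabla w.$$
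So it is $\Lambda$-quasiregular there. Let $\Psi:\overline{\mathbb D}\to\overline\Omega$ be bi-Lipschitz and orientation preserving, and choose $\delta>0$ with $\Omega_{in}\subset\Psi(e^{-\delta}\mathbb D)$. Set
$$f(z)=(w+ih)(\Psi(e^{iz}))\quad\text{for }0<\operatorname{Im}z<\delta,\qquad f(\bar z)=-\overline{f(z)}.$$
Since $w$ has zero trace, $f$ is a $2\pi$-periodic $K$-quasiregular map on the strip $|\operatorname{Im}z|<\delta$, with $K=K(\Lambda,\Psi)$. Its energy over one period is at most $C$. In particular, the trace of $h$ is continuous.

By (3.3), $\int h\,dg=0$ for all $g\in V$. In case (b), this says that $h$ has the same mean on each of the $n+1$ intervals $(t_i,t_{i+1})$. After we subtract this constant, $h$ has a zero in each interval.

In case (a), after we subtract its mean, $h$ is orthogonal to all trigonometric polynomials of degree at most $k$. It then has more than $2k$ zeros (the Sturm–Hurwitz theorem). Otherwise some such polynomial would change sign exactly where $h$ does, and could not be orthogonal to $h$.

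In both cases $f$ has at least $n$ zeros in $[0,2\pi)$, because $\operatorname{Re}f=0$ on the real axis. Apply Lemma 3.2 with $U'=(-1,7)\times(-\delta/2,\delta/2)$ and $U=(-2,8)\times(-\delta,\delta)$. A cutoff in $\operatorname{Im}z$ then gives $\|h\|_{\mathcal S}\le C\|f\|_{H^1(U')}\le Cq^n$. This proves (3.1).

For (3.2) we have $\Psi=\mathrm{id}$ and $K=\Lambda$. Let $U'$ and $U$ be concentric squares of sides $\delta$ and $2\delta$, centred on the real axis. Then $U'$ contains at least $\max(1,\delta/H-2)$ zeros of $f$. By Lemma 3.2 and scaling,
$$\|Df\|_{L^2(U')}+\delta^{-1}\|f\|_{L^2(U')}\le Cq^{\delta/H}\|Df\|_{L^2(U)}.$$
Square this, sum over a cover of one period with bounded overlap, and cut off as before. ∎

## 4. A lower bound for fixed boundary data in three and more dimensions

**Theorem 4.1 (Fixed data are at best algebraic).** *Let $d\ge3$ and $\Lambda>1$. There is $s=s(d,\Lambda)<\infty$ with the following properties.*

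*(i) Suppose $\partial\Omega$ is smooth. For every $n\ge1$ and every $V\subset\mathcal S$ of dimension $n$, there is a measurable $\kappa:\Omega\to\{1,\Lambda\}$ with*
$$e(\kappa I,V)\ge c\,n^{-s},$$
*where $c>0$ is independent of $n$ and $V$. The same bound holds for some $\kappa\in C^\infty(\overline\Omega)$ with $1\le\kappa\le\Lambda$.*

*(ii) Suppose $\partial\Omega$ is smooth near at least one point. For every sequence of spaces $V_n\subset\mathcal S$ with $\dim V_n=n$, there is one $a\in\mathcal M(\Lambda)$ such that $e(a,V_n)\ge n^{-s}$ for infinitely many $n$.*

Before turning to the proof, we state what this means for the number of local solves.

**Corollary 4.2 (The gain from randomization).** *Let $d\ge3$, let $\partial\Omega$ be smooth, and let $\mathtt{tol}>0$ be small.*

*(i) The least dimension of a space $V$ with $e(a,V)\le\mathtt{tol}$ for all $a\in\mathcal M(\Lambda)$ lies between $c\,\mathtt{tol}^{-1/s}$ and $C\,\mathtt{tol}^{-1/\alpha}$.*

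*(ii) There is a random space $V$ of dimension at most $C|\log\mathtt{tol}|^{d-1}$, whose law does not depend on $a$, with $\mathbb E\,e(a,V)\le\mathtt{tol}$ for all $a\in\mathcal M(\Lambda)$.*

*(iii) If $n$ boundary data are generated from $r$ random bits, independently of the coefficient, then for some two-phase coefficient every outcome has error at least $c(2^rn)^{-s}$.*

*Proof.* Parts (i) and (ii) follow from Theorem 4.1(i) and Proposition 2.4. For (iii), apply Theorem 4.1(i) to a space of dimension $2^rn$ that contains all outcomes. ∎

To prove Theorem 4.1, we construct a coefficient for which a prescribed boundary functional can be read off from the solution in $\Omega_{in}$. Fix $\beta\in C_c^\infty(B(0,1))$ with $0\le\beta\le1$ and $\beta=1$ on $B(0,1/2)$. For an integer $N$, put $\beta_{y,h}(x)=\beta((x-y)/h)^{N+1}$.

**Proposition 4.3 (Prescribing the boundary flux).** *Let $d\ge3$ and $0<\eta<1/2$. There is $N=N(d,\eta)$ with the following property. For every bounded smooth domain $D$ and every ball $B\Subset D$, there are $\varepsilon_0,C_*>0$ as follows. Consider any finite sum*
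$$\psi=\sum_jt_j\,\beta_{y_j,h_j}|_{\partial D},\qquad |t_j|\le\varepsilon_0h_j^{N+1},\qquad\int_{\partial D}\psi=0,\tag{4.1}$$
*where $y_j\in\partial D$, $h_j\le1$, and the balls $B(y_j,h_j)$ are disjoint. Then there are a measurable symmetric field $b$ with $|b-I|\le\eta$ and a field $F\in L^2(B)^d$ with $\|F\|_{L^2}\le C_*$ such that*
$$\int_BF\cdot\nabla u=\int_{\partial D}\psi\,u\qquad\text{for all $b$-harmonic }u\in H^1(D).\tag{4.2}$$
*For fixed balls, $F\in L^2(B)^d$ and each value $b(x)$ depend continuously on $(t_j)$.*

In this section $|\cdot|$ denotes the operator norm of a matrix. We deduce Theorem 4.1 in Subsection 4.1 and prove the proposition in Subsections 4.2–4.4. Starred constants may depend on $D$, $B$, and $N$, but not on $\psi$, $n$, or $V$.

### 4.1. Proof of the lower bound

We recall some facts on H-convergence from [4, Chapters 1 and 2]. The set $\mathcal M(\Lambda)$ is sequentially compact for H-convergence, and H-limits are local. If $a_\mu$ H-converges to $a$, then $T_{a_\mu}g\rightharpoonup T_ag$ for each $g$. If $a_\mu\to a$ in $L^1$, this convergence is strong.

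The G-closure theorem of Murat–Tartar and Lurie–Cherkaev, for equal volume fractions, gives the following. A measurable symmetric field is an H-limit of scalar fields with values in $\{1,\Lambda\}$ if almost everywhere its eigenvalues satisfy
$$\frac{2\Lambda}{1+\Lambda}\le\lambda_i\le\frac{1+\Lambda}2,\qquad\sum_i\frac{\Lambda-1}{\lambda_i-1}\le2d-1+\Lambda,\qquad\sum_i\frac{\Lambda-1}{\Lambda-\lambda_i}\le2d-1+\Lambda^{-1}.$$
All these inequalities are strict at $\lambda I$, where $\lambda=1+t(\Lambda-1)$, provided that
$$\frac d{2d-1+\Lambda}<t<1-\frac d{2d-1+\Lambda^{-1}}.$$
This interval is nonempty because $\Lambda+\Lambda^{-1}>2$. Fix such a $\lambda$. Then fix $\eta=\eta(d,\Lambda)\in(0,1/2)$ so small that every symmetric field with $|a-\lambda I|\le\lambda\eta$ satisfies the inequalities.

**Lemma 4.4 (Two-phase approximation of a family).** *Let $\Theta\subset\mathbb R^n$ be compact, and let $a_\theta$, $\theta\in\Theta$, be symmetric fields with $|a_\theta-\lambda I|\le\lambda\eta$. Suppose that $F_\theta\in\mathcal R$ and each value $a_\theta(x)$ depend continuously on $\theta$. Given finitely many $g\in\mathcal S$ and $\varepsilon>0$, there are $\kappa_\theta:\Omega\to\{1,\Lambda\}$, depending continuously on $\theta$ in $L^1$, such that for these $g$*
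$$\sup_{\theta\in\Theta}|(F_\theta,T_{\kappa_\theta I}g-T_{a_\theta}g)|<\varepsilon.$$
*Alternatively, one can take $\kappa_\theta\in C^\infty(\overline\Omega)$ with values in $[1,\Lambda]$.*

*Proof.* Assume $\Omega\subset\{0<x_1<A\}$. Choose a finite continuous partition of unity $(\pi_j)$ on $\Theta$, with $\pi_j$ supported within distance $\delta$ of a point $\theta_j\in\Theta$. Define
$$\Sigma_j(\theta)=\Big\{x\in\Omega:\sum_{i<j}\pi_i(\theta)\le \frac{x_1}A<\sum_{i\le j}\pi_i(\theta)\Big\},\qquad a^\delta_\theta=\sum_j1_{\Sigma_j(\theta)}\,a_{\theta_j}.$$
If $\delta\to0$ and $\theta_\delta\to\theta$, then both $a^\delta_{\theta_\delta}$ and $a_{\theta_\delta}$ tend to $a_\theta$ pointwise. By compactness of $\Theta$, we can therefore fix $\delta$ so that replacing $a_\theta$ by $a_\theta^\delta$ changes the pairings by less than $\varepsilon/2$, uniformly in $\theta$.

Choose two-phase fields $\kappa_j^\mu$ that H-converge to $a_{\theta_j}$, and put $\kappa_\theta^\mu=\sum_j1_{\Sigma_j(\theta)}\kappa_j^\mu$. This field depends continuously on $\theta$ in $L^1$. If $\theta_\mu\to\theta$, then $\kappa^\mu_{\theta_\mu}$ eventually equals $\kappa_j^\mu$ on each compact subset of the interior of $\Sigma_j(\theta)$. By compactness and locality, it H-converges to $a_\theta^\delta$. Also $a^\delta_{\theta_\mu}\to a_\theta^\delta$ in $L^1$. Hence $\kappa_\theta=\kappa^\mu_\theta$ has the required property for large $\mu$.

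Since $\{\kappa_\theta\}$ is compact in $L^1$, mollifying at a small common scale gives the smooth version. ∎

*Proof of Theorem 4.1.* Take $N=N(d,\eta)$ from Proposition 4.3, and put $s_0=(N+d)/(d-1)$ and $s=s_0+1$.

*Step 1: a functional that annihilates the data.* Let $D\subset\Omega$ be a smooth domain that coincides with $\Omega$ near a point of $\partial\Omega$, and let $B\Subset D\cap\Omega_{in}$. Let $g_1,\dots,g_n$ represent a basis of $V$, and put $g_0=1$.

Choose $n+2$ disjoint balls of radius $h=c_*n^{-1/(d-1)}$, centred on $\partial\Omega$, in which $D$ and $\Omega$ coincide. A nontrivial combination $\psi_0$ of the corresponding bumps is orthogonal in $L^2(\partial\Omega)$ to $g_0,\dots,g_n$. Scale it so that $\max|t_j|=\varepsilon_0h^{N+1}$. Then $\psi_0$ has the form (4.1). Let $g_*$ be a bump at which the maximum is attained, multiplied by the sign of its coefficient. Then
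$$\int_{\partial\Omega}\psi_0\,g_*\ge c_*h^{N+d},\qquad\|g_*\|_{\mathcal S}\le C_*.\tag{4.3}$$

Take $b$ and $F$ from Proposition 4.3, and extend $F$ by zero. If $a\in\mathcal M(\Lambda)$ equals $\lambda b$ on $D$, then (4.2) gives $(F,T_ag)=\int\psi_0g$ for all $g$. In particular $F\perp T_aV$. By (2.1) and (4.3),
$$e(a,V)\ge c_*n^{-s_0},\tag{4.4}$$
regardless of the values of $a$ outside $D$.

*Step 2: proof of (ii).* There are infinitely many disjoint domains $D_k$ as in Step 1. To obtain them, join a smooth boundary point to $\Omega_{in}$ by a smooth tube, take subtubes over disjoint closed balls in its cross-section, and round their edges.

Let $c_k$ be the constant in (4.4) for $D_k$. The exponent $s_0$ does not depend on $k$. Choose increasing integers $n_k\ge1/c_k$, and let $b_k$ be the field from Step 1 for $D_k$ and $V_{n_k}$. Put $a=\lambda b_k$ on $D_k$ and $a=\lambda I$ elsewhere. Then $e(a,V_{n_k})\ge n_k^{-s}$ for all $k$.

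*Step 3: proof of (i).* Passing to a two-phase coefficient perturbs the exact orthogonality $F\perp T_aV$. We restore it by a fixed point argument.

Take $D=\Omega$. Since $g_0,\dots,g_n$ are linearly independent, they have common Lebesgue points $z_0,\dots,z_n\in\partial\Omega$ for which the matrix $(g_j(z_i))$ is invertible. Among $2n+3$ disjoint closed balls of radius $h=c_*n^{-1/(d-1)}$ centred on $\partial\Omega$, at least $n+2$ contain no $z_i$. Construct $\psi_0$ and $g_*$ from these.

For small $h'$, the balls $B(z_i,h')$ are disjoint from these balls and from each other, and the matrix $(\int\beta_{z_i,h'}g_j)$ is invertible. Hence there are combinations $\psi_1,\dots,\psi_n$ of the $\beta_{z_i,h'}$ with $\int\psi_ig_j=\delta_{ij}$ for $0\le j\le n$. For $\theta$ in a small closed ball $\Theta\subset\mathbb R^n$ about $0$, the function $\psi_0+\sum_i\theta_i\psi_i$ has the form (4.1). Proposition 4.3 gives $a_\theta=\lambda b_\theta$ and $F_\theta$ with $\|F_\theta\|\le C_*$ and
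$$(F_\theta,T_{a_\theta}g_j)=\theta_j\quad(1\le j\le n),\qquad(F_\theta,T_{a_\theta}g_*)=\int\psi_0g_*.$$

Apply Lemma 4.4 to $g_1,\dots,g_n,g_*$, and define the continuous map $\Phi(\theta)=\big((F_\theta,T_{\kappa_\theta I}g_j)\big)_{j=1}^n$. For small $\varepsilon$, the map $\theta\mapsto\theta-\Phi(\theta)$ sends $\Theta$ into itself, and $(F_\theta,T_{\kappa_\theta I}g_*)\ge\frac12\int\psi_0g_*$ on $\Theta$. Brouwer's theorem gives a $\theta$ with $\Phi(\theta)=0$, that is, $F_\theta\perp T_{\kappa_\theta I}V$. Now (2.1) and (4.3) yield $e(\kappa_\theta I,V)\ge c_*n^{-s_0}$. ∎

### 4.2. A nearly harmonic function that decays like a power of the distance

We now prove Proposition 4.3. From here on, unstarred constants and $O(\cdot)$ terms depend **only on $d$**, and $N$ exceeds a threshold depending only on $d$.

Choose $\rho\in C^\infty(\overline D)$ that is positive in $D$, equals $\operatorname{dist}(\cdot,\partial D)$ near $\partial D$, and has no critical points outside $\frac14B$. To obtain $\rho$, take a Morse function with the first two properties and move its finitely many critical points into $\frac14B$ by a compactly supported diffeomorphism of $D$. Put $D'=D\setminus\frac12\overline B$ and $X=D\setminus\frac34\overline B$. On $D'$ define an amplitude, a wavelength, and a direction by
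$$m=\rho^Ne^{M\rho},\qquad\ell=\frac1{|\nabla\log m|}=\frac{\rho}{(N+M\rho)|\nabla\rho|},\qquad\nu=\frac{\nabla\rho}{|\nabla\rho|}.$$
We write $\nabla'u=\nabla u-(\partial_\nu u)\nu$ for the tangential gradient. Differentiation gives
$$\ell^2|\nabla^2\log m|\le\frac1N+\frac{|\nabla^2\rho|}{M|\nabla\rho|^2}.$$
Fix $M$ so large that on $D'$ the right-hand side is at most $2/N$ and $N\ell$ is at most half the radius of $B$. The parameter $M$ absorbs the geometry, which is why $N$ does not depend on $D$.

It follows that $|\nabla\ell|\le2/N$. Since $\ell$ tends to zero at $\partial D$, we have $\overline B(x,N\ell(x)/4)\subset D'$ for $x\in X$. For $y=x+\ell(x)z$ with $|z|\le N/4$, put $\mu_x(z)=\log(m(y)/m(x))$. Then $\nabla\mu_x(0)=\nu(x)$ and $|\nabla^2\mu_x|\le8/N$, so
$$\Big|\frac{\ell(y)}{\ell(x)}-1\Big|\le\frac{2|z|}N,\qquad|\nu(y)-\nu(x)|\le\frac{16|z|}N,\qquad|\mu_x(z)-\nu(x)\cdot z|\le\frac{4|z|^2}N.\tag{4.5}$$

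For $1\le L\le\sqrt N$, an *$L$-net* is a maximal set of points $x_j\in X$ for which the balls $B(x_j,L\ell_j/4)$ are disjoint, where $\ell_j=\ell(x_j)$. By (4.5) and maximality, the balls $B(x_j,L\ell_j)$ cover $X$. If $A\ge1$ and $AL\le N/8$, comparison of volumes shows that each ball $B(x_j,AL\ell_j)$ meets at most $CA^d$ balls of the same family. This family is locally finite in $D$.

**Lemma 4.5 (A nearly harmonic function).** *There are $w_0\in C^\infty(D)$ and positive constants $c_1\le C_1$ and $r_0$, depending only on $d$, with the following properties. On $X$,*
$$|w_0|+\ell|\nabla w_0|\le Cm,\qquad|\Delta w_0|\le CN^{-1/2}m/\ell^2.$$
*For every $x\in X$, the set*
$$G=\{y\in D':\ |\nabla'w_0|\ge c_1m/\ell,\ \ |\nabla w_0|\le C_1m/\ell\}$$
*contains a ball of radius $r_0\ell(x)$ inside $B(x,\ell(x))$.*

*Proof.* Take an $L$-net with $L=\sqrt N$. Call $i\ne j$ neighbours if $B(x_i,3L\ell_i)$ meets $B(x_j,3L\ell_j)$. Each index has at most $n_0=n_0(d)$ neighbours. Successively choose unit vectors $\tau_j\perp\nu(x_j)$ such that $|\tau_i\pm\tau_j|\ge c_0$ for neighbours. This is possible for small $c_0=c_0(d)$: the unit sphere of $\nu(x_j)^\perp$ contains a unit circle, which $2n_0$ balls of radius $c_0$ cannot cover. This is the step that requires $d\ge3$.

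Put $\chi_j(x)=\beta((x-x_j)/(2L\ell_j))$ and
$$w_0(x)=m(x)\sum_j\chi_j(x)\cos(\tau_j\cdot x/\ell_j),$$
extended by zero to $D$.

Fix $x\in X$. The indices that contribute on $B(x,2\ell(x))$ are pairwise neighbours, and $\chi_j(x)=1$ for at least one of them. By (4.5), they satisfy $\ell(x)/\ell_j=1+O(N^{-1/2})$ and $\tau_j\cdot\nu(x)=O(N^{-1/2})$. The first and second derivatives of $z\mapsto\chi_j(x+\ell(x)z)$ are $O(N^{-1/2})$ as well. Therefore, in $C^2(\{|z|\le2\})$,
$$\frac{w_0(x+\ell(x)z)}{m(x)}=e^{\nu(x)\cdot z}p(z)+O(N^{-1/2}),\qquad p(z)=\sum_j\chi_j(x)\cos(\tau_j\cdot z+\varphi_j),\tag{4.6}$$
with phases $\varphi_j=\tau_j\cdot x/\ell_j$. For unit vectors $\nu$ and $\tau$,
$$\Delta\big(e^{\nu\cdot z}\cos(\tau\cdot z+\varphi)\big)=-2(\nu\cdot\tau)\,e^{\nu\cdot z}\sin(\tau\cdot z+\varphi).$$
This gives the upper bounds.

The function $p$ has at most $n_0+1$ terms, amplitudes in $[0,1]$ with maximum one, and unit frequencies with $|\tau_i\pm\tau_j|\ge c_0$. Such functions form a compact family that depends only on $d$. None is constant on a ball, because exponentials with distinct frequencies are linearly independent. Hence $\max_{|z|\le1/2}|\nabla p|\ge c$. As $|\nabla^2p|\le C$, we get $|\nabla p|\ge c/2$ on a ball of radius $r_0$ in $B(0,1)$.

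By (4.5) and (4.6), the rescaled tangential gradient of $w_0$ is $e^{\nu(x)\cdot z}\nabla p+O(N^{-1/2})$. This proves the last claim. ∎

### 4.3. Moving the residual to where the gradient is large

A small change of the coefficient can absorb a residual only where the gradient of the solution is large enough. The next lemma moves an arbitrary residual into the set $G$. Write $\|f\|_m=\operatorname{ess\,sup}_X|f|\ell^2/m$.

**Lemma 4.6 (Moving the residual).** *There is a linear map $f\mapsto(\phi,E)\in C^1(D)\times C(D)^d$, defined for $\|f\|_m<\infty$, such that $\phi=0$ outside $D'$, $E=0$ outside $G$, and*
$$f=\Delta\phi+\operatorname{div}E\quad\text{in }X,\qquad|\phi|+\ell|\nabla\phi|+\ell|E|\le C\|f\|_m\,m\quad\text{in }D'.$$

*Proof. Step 1: a model problem.* Fix $R\ge2$, a unit vector $\nu$, and a ball $B(z_0,r_0)\subset B(0,1)$. Let $f$ be bounded and vanish outside $B(0,1)$. We construct $\phi$, $E$, and $f'$, linear in $f$ and supported in $B(0,6R)$, such that $E$ is supported in $B(z_0,r_0)$ and
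$$\begin{gathered}f=\Delta\phi+\operatorname{div}E+f',\qquad\|\phi\|_{C^1}+\|E\|_\infty\le C(R)\|f\|_\infty,\\ |f'(z)|\le e^{1-R}e^{\nu\cdot z}\|f\|_\infty.\end{gathered}\tag{4.7}$$

Put $f^+(z)=f(z-R\nu)$ and $q=f-f^+$. Then $q$ has integral zero and vanishes outside $B(z_0,2R)$. Let $\Gamma$ be the fundamental solution, $\Delta\Gamma=\delta_0$. The multipole expansion
$$\Gamma*q=\sum_{k\ge1}\sum_{|\alpha|=k}q_\alpha\,\partial^\alpha\Gamma(\cdot-z_0),\qquad q_\alpha=\frac1{\alpha!}\int(z_0-y)^\alpha q(y)\,dy,$$
converges in $C^1$ on the shell $\Sigma=\{4R\le|z-z_0|\le5R\}$. The convergence is uniform in $z_0$, $\nu$, and $\|f\|_\infty\le1$.

Let $\omega\in C_c^\infty(B(z_0,r_0))$ be the translate of a fixed radial function with integral one. By the mean value property, $\Gamma*\partial^\alpha\omega=\partial^\alpha\Gamma(\cdot-z_0)$ outside $B(z_0,r_0)$. Taking one derivative out of each term, write
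$$\sum_{1\le|\alpha|\le K}q_\alpha\partial^\alpha\omega=\operatorname{div}E,\qquad\text{and put}\quad U=\Gamma*(q-\operatorname{div}E)\in C^1(\mathbb R^d).$$
On $\Sigma$, the function $U$ is the tail of the expansion.

Let $\zeta$ be a radial cutoff that equals one on $B(z_0,4R)$ and is supported in $B(z_0,5R)$. The identity in (4.7) holds with
$$\phi=\zeta U,\qquad f'=f^+-2\nabla\zeta\cdot\nabla U-U\Delta\zeta.$$
Choose $K=K(d,R)$ so that $|2\nabla\zeta\cdot\nabla U+U\Delta\zeta|\le e^{-7R}\|f\|_\infty$. We have $\nu\cdot z\ge-6R$ on $\Sigma$. On the support of $f^+$, which is disjoint from $\Sigma$, we have $\nu\cdot z\ge R-1$. This proves (4.7).

*Step 2: summation and iteration.* Assume $N\ge144R^2$. Take a $1$-net and partition $X$ into measurable sets $X_i\subset B(x_i,\ell_i)$. Apply Step 1 to
$$z\mapsto\ell_i^2\,(f1_{X_i})(x_i+\ell_iz)/m(x_i),$$
with $\nu=\nu(x_i)$ and the ball that Lemma 4.5 provides at $x_i$. This function is bounded by $C\|f\|_m$.

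By (4.5), on $B(x_i,6R\ell_i)$ the weight $m/\ell^2$ is comparable to $e^{\nu(x_i)\cdot z}m(x_i)/\ell_i^2$, with absolute constants. These balls overlap at most $CR^d$ times. Scaling back and summing gives $f=\Delta\phi_1+\operatorname{div}E_1+f_1$ in $X$, where $E_1=0$ outside $G$ and
$$|\phi_1|+\ell|\nabla\phi_1|+\ell|E_1|\le C(R)\|f\|_m\,m,\qquad\|f_1\|_m\le CR^de^{-R}\|f\|_m.$$
Fix $R=R(d)$ with $CR^de^{-R}\le1/2$. Repeat the construction for $f_1|_X$, and so on. The resulting series for $\phi$, $\nabla\phi$, and $E$ converge geometrically and locally uniformly in $D$. ∎

### 4.4. Prescribing the flux

It remains to add the flux $\psi$ without cancelling the gradient of $w_0$ on $G$. This is possible because $\psi$ has an extension whose gradient is nearly normal wherever it is not negligible. Put $\gamma=c_1/(4C_1+2)$.

**Lemma 4.7 (A nearly harmonic extension).** *If $\varepsilon_0=\varepsilon_0(D,B,N)$ is small enough, the following holds. For $\psi$ as in (4.1) there is $v\in C^\infty(\overline D)$, depending linearly on $\psi$, with $v=0$ on $\overline B\cup\partial D$ and $\partial_\nu v=\psi$ on $\partial D$, such that on $D'$*
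$$|\Delta v|\le N^{-1/2}m/\ell^2,\qquad|\nabla'v|\le\gamma\big(|\partial_\nu v|+m/\ell\big).\tag{4.8}$$

*Proof.* Use normal coordinates $(\rho,y)$, $y\in\partial D$, on a collar disjoint from $\overline B$. There $\Delta=\partial_\rho^2+(\Delta\rho)\partial_\rho+\Delta_\rho$, where $\Delta_\rho$ is the Laplacian of the level surface. Put
$$v=\zeta(\rho)\sum_{k=1}^N\rho^kv_k(y),\qquad v_1=\psi,$$
where the fixed cutoff $\zeta$ equals one near $0$ and confines $v$ to the collar. Determine $v_2,\dots,v_N$ successively so that the Taylor coefficients of $\Delta v$ in $\rho$ of orders $0,\dots,N-2$ vanish. Then $v_k$ is obtained from $\psi$ by a tangential differential operator of order at most $k-1$.

Let $|\psi|_k$ be the sum of the moduli of the tangential derivatives of $\psi$ of order at most $k$. On $B(y_j,h_j)$, write $\beta_j=\beta((y-y_j)/h_j)$. Then
$$|\psi|=|t_j|\beta_j^{N+1},\qquad|\psi|_k\le C_*|t_j|\,h_j^{-k}\beta_j^{N+1-k}\quad\text{for }k\le N+1.$$
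In particular $\|\psi\|_{C^{N+1}}\le C_*\varepsilon_0$, so $|\Delta v|\le C_*\varepsilon_0\rho^{N-1}$. Since $m/\ell^2\ge c_*\rho^{N-2}$, the first inequality in (4.8) holds for small $\varepsilon_0$.

Where $\zeta=1$, Young's inequality for the products $\beta_j^{N+1-k}(\rho/h_j)^k$ gives
$$|\nabla v-\psi\nu|\le C_*\sum_{k=1}^N\rho^k|\psi|_k\le\frac\gamma2|\psi|+C_*\varepsilon_0\rho^{N+1}.$$
The normal component yields $|\psi|\le2|\partial_\nu v|+C_*\varepsilon_0\rho^{N+1}$. The tangential component then yields $|\nabla'v|\le\gamma|\partial_\nu v|+C_*\varepsilon_0\rho^{N+1}$. Where $\zeta\ne1$, the function $\rho$ is bounded below and $|\nabla v|\le C_*\varepsilon_0$. Since $m/\ell\ge c_*\rho^{N-1}$, the second inequality in (4.8) also holds for small $\varepsilon_0$. ∎

*Proof of Proposition 4.3.* Let $f=\Delta(w_0+v)$, so that $\|f\|_m\le CN^{-1/2}$. Take $(\phi,E)$ from Lemma 4.6 and set
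$$w=w_0+v-\phi,\qquad Q=\nabla w-E.$$
Then $\operatorname{div}Q=0$ in $X$, and $|\nabla\phi|+|E|\le CN^{-1/2}m/\ell$ on $D'$.

*The coefficient.* We claim that $|\nabla(w_0+v)|\ge c_1m/(2\ell)$ on $G$. If $|\partial_\nu v|\ge2C_1m/\ell$, this follows from $|\nabla w_0|\le C_1m/\ell$. Otherwise (4.8) gives $|\nabla'v|\le c_1m/(2\ell)$, and the claim follows from $|\nabla'w_0|\ge c_1m/\ell$.

Consequently, for $N=N(d,\eta)$ large, the gradient $\xi=\nabla w$ does not vanish on $G$, and $|E|\le\eta|\xi|/3$ there. Define $b=I$ outside $G$, and on $G$ put
$$b=I-\frac{E\otimes\xi+\xi\otimes E}{|\xi|^2}+\frac{(E\cdot\xi)\,\xi\otimes\xi}{|\xi|^4}.$$
Then $b$ is symmetric, $|b-I|\le\eta$, and $b\nabla w=Q$ in $D$.

*The source.* Near $\partial D$ we have $|w-v|\le C_*\rho^N$ and $|\nabla(w-v)|+|E|\le C_*\rho^{N-1}$. Hence $w\in H_0^1(D)$, and $Q$ extends continuously to $\overline D$ with $Q=\psi\nu$ on $\partial D$. Here $\nu$ is the inner normal. The functional
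$$\mathcal L(u)=\int_DQ\cdot\nabla u+\int_{\partial D}\psi u,\qquad u\in H^1(D),$$
therefore vanishes whenever $u=0$ on $\frac78B$. It also vanishes on constants, since $\int\psi=0$.

Let $\zeta\in C_c^\infty(B)$ equal one on $\frac78B$, and let $\bar u$ be the mean of $u$ over $B$. Then
$$\mathcal L(u)=\mathcal L\big(\zeta(u-\bar u)\big)=\int_BQ\cdot\nabla\big(\zeta(u-\bar u)\big).$$
Since $|Q|\le C_*$ on $B$, Poincaré's inequality bounds the last expression by $C_*\|\nabla u\|_{L^2(B)}$. The Riesz theorem on $H^1(B)/\mathbb R$ gives a field $F$, linear in $Q|_B$, with $\|F\|_{L^2}\le C_*$ and $\mathcal L(u)=\int_BF\cdot\nabla u$.

If $u$ is $b$-harmonic, then $\int_DQ\cdot\nabla u=\int_Db\nabla u\cdot\nabla w=0$. This proves (4.2).

Finally, $w_0$, $G$, and the linear map of Lemma 4.6 do not depend on $\psi$. Thus $\nabla w$, $E$, and $F$ are affine in $(t_j)$, and the continuity statement follows. ∎

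## 5. Conclusions

For scalar diffusion with rough coefficients of bounded contrast, the role of randomness in the method of [8] depends on the dimension. On bi-Lipschitz images of a disc, orthogonality to $n$ Fourier modes or hat functions forces $n$ zeros of a quasiregular map. These fixed data therefore converge exponentially, which accounts for the exponential rate observed in [7]. On smooth domains in dimension three and above, even a two-phase medium of arbitrarily small contrast can leave an error of algebraic size for any prescribed data. There, random boundary conditions reduce the worst-case number of nonadaptive local solves from a power of $1/\mathtt{tol}$ to a power of $|\log\mathtt{tol}|$.

Several questions remain open. The exponents $\alpha$ and $s$ do not match, and our $s$ is large when $\Lambda$ is close to one. We have not determined how the planar rate depends on the contrast. All results concern the continuous equation on interior subdomains, and the media in Theorem 4.1 are worst cases with fine structure, so fixed data may well perform better on typical media. It would be particularly interesting to know whether a deterministic algorithm that sees only the outputs $T_ag$, but chooses its data adaptively, can match random sampling in three dimensions.

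## References

1. G. S. Alberti, *Non-zero constraints in elliptic PDE with random boundary values and applications to hybrid inverse problems*, Inverse Problems 38 (2022).
2. G. S. Alberti, G. Bal, and M. Di Cristo, *Critical points for elliptic equations with prescribed boundary conditions*, Arch. Ration. Mech. Anal. 226 (2017).
3. G. Alessandrini and V. Nesi, *Univalent σ-harmonic mappings*, Arch. Ration. Mech. Anal. 158 (2001).
4. G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.
5. K. Astala, T. Iwaniec, and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.
6. I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul. 9 (2011).
7. I. Babuška, R. Lipton, P. Sinz, and M. Stuebner, *Multiscale-spectral GFEM and optimal oversampling*, Comput. Methods Appl. Mech. Engrg. 364 (2020).
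8. A. Buhr and K. Smetana, *Randomized local model order reduction*, SIAM J. Sci. Comput. 40 (2018).
9. V. M. Calo, Y. Efendiev, J. Galvis, and G. Li, *Randomized oversampling for generalized multiscale finite element methods*, Multiscale Model. Simul. 14 (2016).
10. K. Chen, Q. Li, J. Lu, and S. J. Wright, *Randomized sampling for basis function construction in generalized finite element methods*, Multiscale Model. Simul. 18 (2020).
11. S. Fu, E. Chung, and G. Li, *Edge multiscale methods for elliptic problems with heterogeneous coefficients*, J. Comput. Phys. 396 (2019).
12. N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011).
13. M. Hauck, C. Ma, and D. Peterseim, *Local approximation of A-harmonic functions and the super-localization conjecture*, arXiv:2610.25230, 2026.
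14. K. Jin, *Local approximation widths for elliptic equations with measurable coefficients*, manuscript, 2026, as cited in [13].
15. S. Krymskii, A. Logunov, and F. Pagano, *Eigenfunctions with double exponential rate of localization*, arXiv:2501.15354, 2025.
16. R. Lipton, P. Sinz, and M. Stuebner, *Angles between subspaces and nearly optimal approximation in GFEM*, Comput. Methods Appl. Mech. Engrg. 402 (2022).
17. C. Ma, *A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs*, Found. Comput. Math. 26 (2026).
18. K. Miller, *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Ration. Mech. Anal. 54 (1974).
19. J. Nash, *C¹ isometric imbeddings*, Ann. of Math. 60 (1954).
20. A. Pliś, *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci. 11 (1963).
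21. K. Smetana and A. T. Patera, *Optimal local approximation spaces for component-based static condensation procedures*, SIAM J. Sci. Comput. 38 (2016).
22. A. G. Vitushkin, *The analytic capacity of sets in problems of approximation theory*, Russian Math. Surveys 22 (1967).
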